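# Beyond the Exceedance Design Effect: A Uniform Higher-Order Law for Coverage under Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Say a clinic needs a limit that lies above 90% of future readings. It picks the limit from past readings, several per patient. The population fraction below that limit, called coverage, is random. Noonan (2026) proved that coverage is asymptotically normal when the group size, the dependence and the target stay fixed. That paper leaves open both the approximation error and the mean to order $1/n$. We answer both questions. For independent groups of size at most $M$, the normal approximation errs by at most $2M/\sigma$. Here $\sigma$ is the standard deviation of the count below the population limit. We then expand the coverage distribution to every order. The error bounds are uniform over within-group dependence, size profiles and ranks, and they need no smoothness. In Noonan's model, at almost every target, the mean bias is a slope term plus an explicit rounding term. Without ties, the rounding term vanishes at almost every target.

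## 1 Choosing a cutoff from finitely many groups

### 1.1 A clinic example

A clinic takes four readings from each of fifty patients. It sorts the 200 readings and uses the 181st as its limit. About 90% of readings from new patients should fall below it.

Readings from one patient resemble each other. A design effect tells the clinic how much this widens the spread of coverage in very large samples. It does not tell the clinic how far its own sample is from that limit. Nor does it say whether the cutoff is too low on average.

Rounding also matters. If every reading is recorded twice, the 181st and 182nd values coincide. Two different ranks then give the same cutoff. A correct formula for the average must detect this, and must also handle readings that are only nearly duplicated.

### 1.2 The result

Pool $n$ observations from independent clusters of size at most $M$, and cut at rank $k$. Put $p=(k-\frac12)/n$ and $\sigma^2=np(1-p)D(p)$, where $D$ is the exceedance design effect. For $\sigma\ge M^2$, we show that the coverage $C$ satisfies

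$$\mathbb P\left\{\frac{n(C-p)}{\sigma}\le x\right\}=\Phi(x)+\frac{\varphi(x)}{\sigma}\Psi(x)+O\!\left(\frac{M^3\log(2M)}{\sigma^2}e^{-c|x|}\right).$$

The constants are absolute. The explicit correction $\Psi$ has three parts. They record the skewness of the count, the change in its variance with the level, and its preference for certain residues. The error is integrable in $x$, so the formula also gives the mean and variance.

Section 2 proves this law and its higher-order versions. Section 3 determines the mean. Section 4 covers extreme levels and informative cluster sizes. Section 5 discusses earlier work, and Section 6 lists what remains open. Appendix A proves the count expansion used in Section 2.

### 1.3 Application to conformal prediction

For a target $p_0$, split conformal prediction uses $k=\lceil(n+1)p_0\rceil$. With independent continuous scores, $C$ is $\mathrm{Beta}(k,n+1-k)$ (Vovk, 2012). Its mean $p_n=k/(n+1)$ is the marginal coverage. Clustering changes both facts. Theorem 1 supplies a replacement for the Beta law, and Theorem 2 gives the marginal coverage.

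## 2 The uniform coverage law

### 2.1 Setup

Cluster $j\le b$ holds scores $S_{j,1},\dots,S_{j,m_j}$. The sizes are fixed, with $1\le m_j\le M$ and $n=\sum_jm_j$. We assume:

- **(A1)** The clusters are independent. Their laws may differ, and dependence within a cluster is unrestricted.
- **(A2)** The average $F$ of the $n$ marginal CDFs is continuous.
- **(A3)** The test score is an independent draw from $F$.

Fix any rank $1\le k\le n$. The coverage is $C=F(S_{(k)})$. For $t\in[0,1]$, define

$$X_j(t)=\sum_r\mathbf 1\{F(S_{j,r})\le t\},\qquad N(t)=\sum_jX_j(t),\qquad W(t)=N(t)-k+\tfrac12 .$$

By (A2), $\mathbb EN(t)=nt$. With $p=(k-\frac12)/n$, we have

$$\{C\le t\}=\{W(t)>0\},\qquad \mathbb EW(t)=n(t-p).\tag{1}$$

Let $V(t)$ and $\kappa(t)$ be the variance and third cumulant of $N(t)$. Put

$$D(t)=\frac{V(t)}{nt(1-t)},\qquad \sigma^2=V(p),\qquad Z=\frac{n(C-p)}\sigma .$$

For iid exchangeable clusters of size $m$, this gives $D(t)=1+(m-1)\rho_I(t)$. Here $\rho_I(t)$ is the correlation of two indicators in $X_1(t)$.

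Call $|x|\le\sigma/(4M)$ the *window*. Inside it, set $t_x=p+x\sigma/n$. Outside it, let $t_x$ keep its value at the nearer endpoint. The proof shows that $0<t_x<1$.

Let $\Theta$ be the set of angles $2\pi l/d$ with integers $0\le l<d\le2M$. Define the *lattice term*

$$L(t)=\sum_{\theta\in\Theta\setminus\{0\}}\frac{\mathbb E\sin\{\theta W(t)\}}{2\sin(\theta/2)}.\tag{2}$$

For higher orders, write $\mu=n(t-p)$ and $\tau^2=V(t)$. Define coefficients $\gamma_\ell(t)$ by the Laurent series at zero

$$e^{-\mu z-\tau^2z^2/2}\sum_{\theta\in\Theta}\frac{\mathbb Ee^{(z+i\theta)W(t)}}{2\sinh\{(z+i\theta)/2\}}=\frac1z+\sum_{\ell\ge0}\gamma_\ell(t)z^\ell .\tag{3}$$

Pairing $\theta$ with $2\pi-\theta$ shows that the coefficients are real and that $\gamma_0=L$.

Throughout, $B=M\log(2M)$, and $\xi$ is standard normal with density $\varphi$ and CDF $\Phi$. The letters $K,c$ denote positive absolute constants that may change between lines. The constant $K_J$ depends only on $J$. Implied constants are absolute, except in Section 3.

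### 2.2 Statement and proof

> **Theorem 1.** Assume (A1)–(A3).
>
> **(a) First order.** We have $|\mathbb EC-p|+|\operatorname{sd}(C)-\sigma/n|\le KM/n$. If $\sigma>0$, then
> $$\sup_x|\mathbb P(Z\le x)-\Phi(x)|\le 2M/\sigma.\tag{4}$$
>
> **(b) Second order.** Suppose $\sigma\ge M^2$, and put
> $$\Psi(x)=\frac{\kappa(p)}{6\sigma^2}(x^2-1)-\frac{x\{V(t_x)-\sigma^2\}}{2\sigma}+L(t_x).$$
> For all real $x$,
> $$\left|\mathbb P(Z\le x)-\Phi(x)-\frac{\varphi(x)}\sigma\Psi(x)\right|\le\frac{KM^2B}{\sigma^2}e^{-c|x|}.\tag{5}$$
> The mean and variance satisfy
> $$n(\mathbb EC-p)=\frac{\mathbb E[\xi V(t_\xi)]}{2\sigma}-\mathbb EL(t_\xi)+O(M^2B/\sigma),\tag{6}$$
> $$n^2\operatorname{Var}(C)=\mathbb E[\xi^2V(t_\xi)]-2\sigma\,\mathbb E[\xi L(t_\xi)]+O(M^2B).\tag{7}$$
>
> **(c) Every order.** Suppose $\sigma\ge M^2$ and $x$ lies in the window. Put $\tau^2=V(t_x)$ and $w=x\sigma/\tau$. For each integer $J\ge1$,
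> $$\left|\mathbb P(Z\le x)-\Phi(w)-\sum_{\ell=0}^{3J+1}\frac{\gamma_\ell(t_x)}{\tau^{\ell+1}}\varphi^{(\ell)}(w)\right|\le K_J\frac B\sigma\left(\frac{M^2}\sigma\right)^Je^{-|x|/2}.$$

The proof approximates the count at each level and then controls the effect of moving the level. Parts (b) and (c) use Lemma 1 in Appendix A.

Part (a) uses two published bounds. Let $Y_j$ be independent and centered, with $|Y_j|\le M$ and total variance $\tau^2>0$. Then $|\mathbb P(\sum_jY_j\le\tau w)-\Phi(w)|$ is at most $0.56M/\tau$ (Shevtsova, 2010). It is also at most $K(M/\tau)(1+|w|)^{-3}$ (Bikelis, 1966).

**Proof.** *Moving the level.* Let $Y_j(t)=X_j(t)-\mathbb EX_j(t)$, so $|Y_j(t)|\le M$. For $s<t$, the increments $I_j=X_j(t)-X_j(s)$ are nonnegative, and their means sum to $n(t-s)$. We have

$$\mathbb EY_j(t)^2-\mathbb EY_j(s)^2=\mathbb E[I_j\{Y_j(t)+Y_j(s)\}],\qquad \mathbb E|Y_j(t)^3-Y_j(s)^3|\le6M^2\,\mathbb EI_j .$$

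Summing gives

$$|V(t)-V(s)|\le2Mn|t-s|,\qquad|\kappa(t)-\kappa(s)|\le6M^2n|t-s|.\tag{8}$$

Since $V(0)=V(1)=0$, it follows that $\sigma^2\le2Mn\min(p,1-p)$. Hence $0<t_x<1$.

*The normal approximation.* Put $\varepsilon=M/\sigma$ and $t=p+x\sigma/n$. For (4), we may assume $\varepsilon\le1/2$. We may also assume $t\in[0,1]$, because the error decreases beyond either endpoint. Write $q=\sqrt{V(t)}/\sigma$, and $w=x/q$ when $q>0$. By (8), $|q^2-1|\le2\varepsilon|x|$.

Suppose $q\ge1/2$. By (1) and Shevtsova's bound, $|\mathbb P(Z\le x)-\Phi(w)|\le1.12\varepsilon$. Note that $u^2\varphi(u)<0.3$ for all $u$. If $q\le1$, then

$$|\Phi(w)-\Phi(x)|\le\varphi(x)\frac{|x|(1-q^2)}{q(1+q)}\le\tfrac83\varepsilon x^2\varphi(x)\le0.8\varepsilon .$$

If $q>1$, then

$$|\Phi(w)-\Phi(x)|\le\varphi(w)\frac{|w|(q^2-1)}{q+1}\le2\varepsilon w^2\varphi(w)\le0.6\varepsilon .$$

Now suppose $q<1/2$, which forces $|x|>3/(8\varepsilon)$. By (1) and Chebyshev's inequality, the tail of $Z$ beyond $x$ has probability at most $1/(4x^2)$. The normal tail obeys the same bound. Their difference is at most $16\varepsilon^2/9\le2\varepsilon$. This proves (4).

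*Tails and moments.* Apply Bernstein's inequality to $N(p\pm y/n)$, using (8) for its variance. A level outside $[0,1]$ contributes nothing. For $y>0$, we obtain

$$\mathbb P\{n|C-p|>y\}\le2\exp\left(-\frac{y^2}{2\sigma^2+5My}\right).\tag{9}$$

If $\sigma\le M$, this gives $n^2\mathbb E(C-p)^2\le KM^2$, and the moment bound in (a) follows.

Assume from now on that $\varepsilon\le1$. Outside the window, $4\varepsilon|x|>1$. The tail of $Z$ beyond $x$ is then at most $2e^{-|x|/13}\le K\varepsilon^2e^{-|x|/26}$. So is the normal tail.

Inside the window, $|q^2-1|\le1/2$ and $w=x-\frac12x(q^2-1)+O(\varepsilon^2|x|^3)$. Taylor's theorem gives

$$\Phi(w)=\Phi(x)-\tfrac12x(q^2-1)\varphi(x)+O(\varepsilon^2e^{-|x|}).\tag{10}$$

With Bikelis's bound, these estimates give $|\mathbb P(Z\le x)-\Phi(x)|\le K\varepsilon(1+|x|)^{-3}$ for every $x$. Now use

$$\mathbb EZ=-\int\{\mathbb P(Z\le x)-\Phi(x)\}\,dx,\qquad \mathbb EZ^2=1-\int2x\{\mathbb P(Z\le x)-\Phi(x)\}\,dx.\tag{11}$$

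Thus $\mathbb EZ=O(\varepsilon)$ and $\operatorname{sd}(Z)=1+O(\varepsilon)$. This completes (a).

*The expansions.* Let $\sigma\ge M^2$. In the window, $\tau=q\sigma\ge M^2/2$ and $|w|\ge|x|/2$. Part (c) is therefore Lemma 1 applied to $W(t_x)$. The lemma also gives $|L(t_x)|\le KB$ and

$$\mathbb P(Z\le x)=\Phi(w)+\frac{L(t_x)}\tau\varphi(w)+\frac{\kappa(t_x)}{6\tau^3}\varphi''(w)+O(M^2B\sigma^{-2}e^{-|x|/2}).$$

In the two middle terms, replace $(\tau,w)$ by $(\sigma,x)$. Since $|q-1|\le2\varepsilon|x|$ and $|\kappa(t_x)|\le M\tau^2$, this costs $O(\varepsilon B\sigma^{-1}e^{-|x|})$. By (8), replacing $\kappa(t_x)$ by $\kappa(p)$ costs $O(\varepsilon^2e^{-|x|})$. Equation (10) now proves (5) in the window.

Outside the window, both tails are already small enough. Also $|\Psi(x)|\le KB(1+x^2)\le KB\varepsilon|x|(1+x^2)$ there. Hence (5) holds everywhere.

Finally, insert (5) into (11). The skewness term contributes zero to both integrals. This gives (6), and it gives (7) with $n^2\mathbb E(C-p)^2$ on the left. The squared bias $n^2(\mathbb EC-p)^2$ is $O(M^2)$ by (a). $\square$

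### 2.3 Interpretation and scope

Part (a) contains Noonan's Theorem 1. In that model, $|p-p_n|\le1/(2n)$ and $\sigma^2/n\to p_0(1-p_0)D(p_0)$. The moment bound gives the variance limit and the degenerate case. Bound (4) gives the remaining normal limit.

The new statement lets the laws, sizes and rank all change with $n$. Normality holds whenever $M^2=o\{np(1-p)D(p)\}$. For equal sizes $m$, the bound in (4) is $2\sqrt{m/\{bp(1-p)D(p)\}}$. This specifies a sufficient number of clusters for any desired accuracy, although that number can be conservative.

The orders $M/\sigma$ in (4) and $M/n$ for the bias cannot be improved. Take clusters of $m\ge2$ identical scores. Then $m$ consecutive ranks give the same $C$, while their values of $p$ span $(m-1)/n$. At central ranks, the first and last normal approximations differ by a quantity of order $m/\sigma$. One of them must miss by at least half that amount.

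## 3 The mean is determined by a slope and a residue

### 3.1 Statement and proof

This section uses Noonan's model. The clusters are iid and exchangeable, with a fixed law and size $m$. The target $p_0\in(0,1)$ is fixed, $k=\lceil(n+1)p_0\rceil$, and $b\to\infty$. Implied constants may depend on the law and on $p_0$.

Write $v(t)=t(1-t)D(t)$. Noonan's Section 2.4 considers the candidate drift $A/n$, where

$$A(t)=\frac{m-1}2\{t(1-t)\rho_I'(t)-(2t-1)\rho_I(t)\}=\tfrac12v'(t)+t-\tfrac12 .$$

That section gives a counterexample and leaves open when the candidate is valid.

Let $T_{a,d}$ be the set of levels $t$ at which $X_1(t)\equiv a\pmod d$ almost surely. This set is closed, because $\mathbb P\{X_1(t)\ne X_1(s)\}\le m|t-s|$. If $v(p_0)>0$, the *span* at $p_0$ is the largest $d$ such that $p_0\in T_{a,d}$ for some $a$. It is at most $m$. For this pair $(a,d)$, let $\nu_b\in\{0,\dots,d-1\}$ be the residue of $ab-k$ modulo $d$.

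Call $p_0$ *regular* if $v(p_0)>0$, $v$ is differentiable at $p_0$, and $T_{a,d}$ has Lebesgue density one at $p_0$. The last condition is automatic when $d=1$.

> **Theorem 2.**
>
> **(a)** For every cluster law, almost every $p_0$ is regular. At each regular level,
> $$n(\mathbb EC-p_n)=A(p_0)+\nu_b-\frac{d-1}2+o(1).\tag{12}$$
>
> **(b)** For almost every $p_0$, $n(\mathbb EC-p_n)\to A(p_0)$ if and only if the span is one. If members of a cluster are almost surely distinct, the span is one at almost every level.
>
> **(c)** Suppose the span at $p_0$ is one, and $v$ and $\kappa/n$ are $C^3$ near $p_0$. Then
> $$\mathbb EC=p_n+\frac{A(p_0)}n+O(n^{-2}),\qquad\operatorname{Var}(C)=\frac{v(p_0)}n+O(n^{-2}).$$

**Proof.** (a) The count $X_1(t)$ has mean $mt$, so $v(t)>0$ unless $mt$ is an integer. By (8), $v$ is Lipschitz and hence differentiable almost everywhere. Only finitely many sets $T_{a,d}$ have $d\le m$. Almost every point of each is a density point. Thus almost every level is regular.

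Fix a regular level. We have $n(p-p_n)=p_n-\frac12$ and $p=p_0+O(1/n)$. Hence $(n/\sigma)(t_x-p_0)\to x$, and its absolute value is eventually at most $|x|+1$. Dominated convergence gives

$$\frac{\mathbb E[\xi V(t_\xi)]}{2\sigma}=\frac n{2\sigma}\mathbb E[\xi\{v(t_\xi)-v(p_0)\}]\to\tfrac12v'(p_0).$$

It remains to evaluate the lattice term. If $\theta$ is not a multiple of $2\pi/d$, then $|\mathbb Ee^{i\theta X_1(p_0)}|<1$. By continuity, its term in (2) is exponentially small in $b$, uniformly near $p_0$.

For $t\in T_{a,d}$, we have $N(t)-k\equiv\nu_b\pmod d$. The remaining terms then sum to

$$\sum_{l=1}^{d-1}\frac{\sin\{2\pi l(\nu_b+\frac12)/d\}}{2\sin(\pi l/d)}=\frac12\sum_{r=-\nu_b}^{\nu_b}\sum_{l=1}^{d-1}e^{2\pi ilr/d}=\frac{d-1}2-\nu_b .$$

Fix $R>0$. On $|\xi|\le R$, the level $t_\xi$ has density $O(\sqrt n)$ and lies within $O(R/\sqrt n)$ of $p_0$. Density one therefore implies $\mathbb P(t_\xi\in T_{a,d})\to1$. Since $L$ is bounded, $\mathbb EL(t_\xi)=(d-1)/2-\nu_b+o(1)$. Equation (6) now gives (12).

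(b) Take a regular level with $mp_0\notin\mathbb Z$. If $d=1$, then (12) gives the limit. Suppose the limit holds with $d\ge2$. Then $\nu_b$ is eventually constant. So the increment of $k$ from $b$ to $b+1$ is eventually congruent to $a$ modulo $d$. But this increment equals each of $\lfloor mp_0\rfloor$ and $\lceil mp_0\rceil$ infinitely often, a contradiction.

Next assume there are no ties, and fix $d\ge2$. Choose a countable dense subset of $T_{a,d}$. Almost surely, $X_1\equiv a\pmod d$ throughout this subset. All but countably many points of $T_{a,d}$ are limits of the subset from both sides. At such a point, the jump of $X_1$ is a multiple of $d$. Without ties, that jump must be zero. Thus the uniform variable $F(S_{1,1})$ almost surely avoids $T_{a,d}$, which is therefore null.

(c) Apply Theorem 1(c) with $J=2$ on $|x|\le(\log n)^2$. By (9), larger $|x|$ contribute less than any power of $1/n$ to (11). Since the span is one, the nonzero angles contribute exponentially little to each $\gamma_\ell(t_x)$. The zero angle contributes

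$$\frac{\exp\{\sum_{r\ge3}\kappa_r(t)z^r/r!\}}{2\sinh(z/2)}$$

to (3), where $\kappa_r(t)$ is the $r$th cumulant of $N(t)$. Each $\kappa_r/n$ is a fixed Lipschitz function. Collecting powers of $n$ gives

$$\mathbb P(Z\le x)=\Phi(w)+\frac{\beta(t_x)}{\sqrt n}\varphi''(w)+\frac1n\sum_{\ell=1,3,5}\beta_\ell(t_x)\varphi^{(\ell)}(w)+O(n^{-3/2}e^{-|x|/2}).\tag{13}$$

Here $\beta=\kappa/(6nv^{3/2})$, and the $\beta_\ell$ are Lipschitz near $p_0$. So far we have not used smoothness.

The $C^3$ assumption gives

$$w=x\sqrt{v(p)/v(t_x)}=x+\alpha_1x^2n^{-1/2}+\alpha_2x^3n^{-1}+O(x^4n^{-3/2}),$$

where $\alpha_1=-v'(p)/\{2\sqrt{v(p)}\}$ and $\alpha_2$ is bounded. Substitute this into (13) and expand $\beta$ about $p$. The coefficient of $n^{-1/2}$ is $\alpha_1x^2\varphi(x)+\beta(p)\varphi''(x)$. The coefficient of $n^{-1}$ is a combination of

$$x^3\varphi,\quad x^4\varphi',\quad x\varphi'',\quad x^2\varphi''',\quad\varphi',\quad\varphi''',\quad\varphi^{(5)}.$$

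These functions are all odd. Hence (11) gives $\mathbb EZ=-\alpha_1n^{-1/2}+O(n^{-3/2})$. Multiplying by $\sigma$ gives $n(\mathbb EC-p)=v'(p)/2+O(1/n)$, which proves the mean formula.

In (7), the lattice term is exponentially small. The linear term of $v(t_\xi)$ cancels by symmetry, so $\mathbb E[\xi^2v(t_\xi)]=v(p_0)+O(1/n)$. This proves the variance formula. $\square$

### 3.2 Duplicated pairs and Gaussian clusters

Noonan's counterexample randomly permutes $(U,U,U',U')$, with $U,U'$ independent uniforms. Every interior level is regular, with $d=2$ and $a=0$. At $p_0=0.9$, we have $A=-0.4$. When ten divides $b$, the rank is odd and $\nu_b=1$. Formula (12) gives $b(\mathbb EC-p_n)\to(-0.4+0.5)/4=0.025$. This matches the exact limit found there.

Part (c) applies to equicorrelated Gaussian clusters with correlation in $[0,1)$. Noonan's Appendix E.2 tabulates one such model at $b=25,50,100,200,400$. The gaps between the scaled drift and its candidate are $0.0026$, $0.0014$, $0.0007$, $0.0004$ and $0.0002$. They roughly halve as $b$ doubles, in line with part (c).

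### 3.3 Exceptional levels and the size of the remainder

Both examples below use one construction. Take CDFs $F_1\ge\dots\ge F_m$ on $[0,1]$ that sum to $mt$. Randomly permute $(F_1^{-1}(U),\dots,F_m^{-1}(U))$, with $U$ uniform. This cluster is exchangeable, has uniform marginals, and satisfies $\mathbb P\{X_1(t)\ge r\}=F_r(t)$.

*The null set in Theorem 2 is needed.* Let $m=2$, $F_1=t+f/2$ and $F_2=t-f/2$. Here $f\ge0$ is 1-Lipschitz, vanishes at 0 and 1, and equals $\lambda(t-p_0)^2$ near $p_0$. Then $\mathbb P\{X_1(t)=1\}=f(t)$ and $v(t)=2t(1-t)-f(t)/2$. The span at $p_0$ is two.

Only $\theta=\pi$ matters in (2), and it contributes $\frac12(-1)^k\{1-2f(t)\}^b$. Since $bf(t_x)\to\lambda p_0(1-p_0)x^2$, equation (6) gives

$$n(\mathbb EC-p_n)=A(p_0)-\frac{(-1)^k}{2\sqrt{1+4\lambda p_0(1-p_0)}}+o(1).$$

The rounding effect can thus have any amplitude in $(0,1/2]$. Formula (12) fails at this level when $\lambda>0$, but Theorem 1 still supplies the answer.

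*The remainder in Theorem 1(b) has the right order in $\sigma$.* Let $m=3$, and start from the order-statistic CDFs of three independent uniforms. Add $(f,-2f,f)$, where $f(t)=\lambda(h-|t-p_0|)_+$ and $0<h<\min(p_0,1-p_0)$. For small $\lambda>0$, these remain ordered CDFs and the span is one.

The first two count moments are unchanged, so $\rho_I\equiv0$ and $A\equiv0$. The function $\kappa/n$ increases by $2f$. Its corner adds $-\lambda|x|\varphi''(x)/\{3nv(p_0)\}$ to (13), up to the stated error. Since $\int|x|\varphi''(x)\,dx=2\varphi(0)$, the proof of Theorem 2(c) gives

$$n(\mathbb EC-p_n)=\frac{2\lambda\varphi(0)}{3\sqrt{np_0(1-p_0)}}+O(1/n).$$

The main terms of (6) predict only $O(1/n)$ for this quantity. So the order $1/\sigma$ in (6) is attained, and the order $\sigma^{-2}$ in (5) cannot be lowered.

## 4 Operating levels and informative cluster sizes

### 4.1 When coverage is normal

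Consider any sequence of designs and ranks with $n\to\infty$ and $M$ fixed. The level may approach zero or one, and the design effect may vanish.

> **Proposition 1 (normality criterion).** Assume (A1)–(A3), with every marginal equal to $F$. Some centering and scaling of $C$ converges to a standard normal law if and only if $np(1-p)D(p)\to\infty$.

**Proof.** Sufficiency is (4). Suppose $\sigma$ stays bounded along a subsequence. By (9), $n(C-p)$ converges in law to some $T$ along a further subsequence. If no transformed score lies within $y/n$ of $p$, then $n|C-p|\ge y$. Hence, for fixed $y>0$ and large $n$,

$$\mathbb P\{n|C-p|\ge y\}\ge\prod_j(1-2m_jy/n)\to e^{-2y}.$$

So $\mathbb P(|T|\ge y)\ge e^{-2y}$, and $T$ is neither constant nor normal. The convergence-of-types theorem excludes a normal limit under any other scaling. $\square$

### 4.2 Informative sizes

Now let $m_j\in\{1,\dots,M\}$ be random and possibly dependent on the scores of cluster $j$. Put $\bar n=\mathbb En$. The test population is the row-weighted law $F(s)=\bar n^{-1}\mathbb E\sum_{j,r}\mathbf 1\{S_{j,r}\le s\}$.

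> **Proposition 2 (informative sizes).** Assume that the clusters, including their sizes, are independent and that $F$ is continuous. Let $k=\lceil(n+1)p_0\rceil$, where $p_0>0$ and $(b+1)(1-p_0)\ge1$. Define
> $$p=p_0(1+1/\bar n),\qquad\sigma^2=\sum_j\operatorname{Var}\{X_j(p)-p_0m_j\}.$$
> If $\sigma>0$, then (4) holds for $Z=\bar n(C-p)/\sigma$.

**Proof.** The condition on $b$ ensures $k\le n$ and $p\le1$. The event $C\le t$ is the event

$$\sum_j\{X_j(t)-p_0m_j\}-p_0\ge0 .$$

The left side has mean $\bar n(t-p)$. Its summands are independent, and each lies in an interval of length $M$. Their increments in $t$ are the same $I_j$ as before. Thus the variance bound in (8) holds with $\bar n$ in place of $n$. The proof of (4) uses nothing else. $\square$

## 5 Relation to existing methods

### 5.1 Clustered quantiles and coverage

Inverting a count to study a clustered quantile is classical (Woodruff, 1952; Kish, 1965). Ramos, Graziadei and Cabezas (2026) use the count identity in (1) for conformal coverage. They also treat perfectly duplicated clusters exactly.

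Noonan (2026) is the closest predecessor. The first-order law, the coefficient $A$ and the duplicated-pair example come from that paper. So does the observation that the skewness term integrates to zero. That paper credits Ahanaf Hasan Ariq with further analysis of the smooth integral behind $A$, and it reports the remainder as open. Equation (6) identifies the lattice part of that remainder and bounds the rest.

Hierarchical conformal prediction bounds marginal coverage to within order $1/b$ (Lee, Barber and Willett, 2023). Such bounds do not identify the coefficient in (12). Zhai, Cheng and Wu (2026) prove first-order coverage limits for time series.

### 5.2 Error bounds and expansions

Reiss (1974, 1976) gives normal error bounds and Edgeworth expansions for quantiles of independent samples. Lahiri and Sun (2009) obtain the rate $n^{-1/2}$ under mixing, with density and nondegeneracy conditions. Pournaderi (2026) proves a Berry–Esseen bound for weighted conformal coverage by inverting a sum. Our proof of (4) follows that established route. The main additions are Theorem 1(b)–(c) and Theorem 2.

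Lattice corrections go back to Esseen (1945). Dolgopyat and Hafouta (2022) expand the point probabilities of bounded independent integer sums to every order, with no aperiodicity assumption. Appendix A borrows their method of expanding at rational frequencies and comparing each with frequency zero. Integrating over levels requires a CDF version whose error decays in the tails. Lemma 1 proves that version, with explicit dependence on $M$. The subadditivity argument in Appendix A.2 is in the style of Halász (1977).

## 6 Scope and further questions

All results require independent clusters. The expansions also require $\sigma\ge M^2$, while the first-order bounds do not. We have not shown that the factor $M^3\log(2M)$ is optimal, and we have not evaluated the constants $K$.

The corrections depend on population quantities. Estimating them from the calibration sample would make the corrected rank random. The coverage of that procedure needs its own analysis.

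## Appendix A: Expansion of a single count

### A.1 Statement

> **Lemma 1.** Let $X_1,\dots,X_b$ be independent with values in $\{0,\dots,M\}$, and let $k$ be an integer. Let $W=\sum_jX_j-k+\frac12$ have mean $\mu$, variance $\tau^2$ and third cumulant $\kappa$. Define $L$ and $\gamma_\ell$ by (2) and (3). Suppose $\tau\ge M^2/2$, and put $w=\mu/\tau$ and $\eta=M^2/\tau$. For each integer $J\ge1$,
> $$\left|\mathbb P(W>0)-\Phi(w)-\sum_{\ell=0}^{3J+1}\frac{\gamma_\ell}{\tau^{\ell+1}}\varphi^{(\ell)}(w)\right|\le K_J\frac B\tau\eta^Je^{-|w|}.$$
> Also $|L|\le KB$. For $J=1$, the sum may be replaced by $L\varphi(w)/\tau+\kappa\varphi''(w)/(6\tau^3)$.

The proof occupies the rest of this appendix. Let $Y_j=X_j-\mathbb EX_j$ have variance $v_j$. Let $Y_j'$ be an independent copy, so that $\Delta_j=Y_j-Y_j'$ is an integer in $[-M,M]$. Define

$$g_j(z)=\mathbb Ee^{zY_j},\qquad \lambda_j(u)=\mathbb E(1-\cos u\Delta_j)=1-|g_j(iu)|^2,$$

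and put $G=\prod_jg_j$ and $\Lambda=\sum_j\lambda_j$. Write $\|u\|$ for the distance from $u$ to $2\pi\mathbb Z$. We use $2\|u\|^2/\pi^2\le1-\cos u\le\|u\|^2/2$ throughout. In particular, $\Lambda(s)\ge c\tau^2s^2$ for $|s|\le\pi/M$.

The contribution of $\theta$ to (3) is

$$H_\theta(z)=\frac{e^{i\theta\mu-\tau^2z^2/2}\,G(z+i\theta)}{2\sinh\{(z+i\theta)/2\}}.$$

### A.2 Dividing the circle

The Farey dissection of order $2M$ splits $\mathbb R/2\pi\mathbb Z$ into arcs $\theta+\mathcal I_\theta$, one for each $\theta\in\Theta$. If $\theta=2\pi l/d$ in lowest terms, then

$$\left[-\frac\pi{2dM},\frac\pi{2dM}\right]\subset\mathcal I_\theta\subset\left[-\frac\pi{dM},\frac\pi{dM}\right]$$

(Hardy and Wright, 2008, Section 3.8).

Let $s\in\mathcal I_\theta$, and let $\Delta$ be an integer with $|\Delta|\le M$. Then $|s\Delta|\le\pi/d$, while $\|\theta\Delta\|$ is zero or at least $2\pi/d$. In both cases, $\|(\theta+s)\Delta\|\ge\max(|s\Delta|,\|\theta\Delta\|/2)$. Therefore

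$$\Lambda(\theta+s)\ge c\Lambda(\theta)+c\tau^2s^2,\qquad\|\theta+s\|\ge\|\theta\|/2 .\tag{14}$$

For $\theta\ne0$, put $\omega_\theta=e^{-c_1\Lambda(\theta)}/\|\theta\|$, where $c_1>0$ is a sufficiently small absolute constant. We claim that

$$\sum_{\theta\ne0}\omega_\theta\le KB.\tag{15}$$

Take an interval of length $\pi/M$. Let $\theta'$ minimize $\Lambda$ among the points of $\Theta$ in it. We have $1-\cos(u-u')\le2(1-\cos u)+2(1-\cos u')$. So each $\theta\in\Theta$ in the interval satisfies

$$4\Lambda(\theta)\ge\Lambda(\theta-\theta')\ge c\tau^2(\theta-\theta')^2 .$$

Points of $\Theta$ are at least $\pi/(2M^2)$ apart, and $\tau\ge M^2/2$. The sum of $e^{-c_1\Lambda(\theta)}$ over the interval is thus at most $K$. Every nonzero $\theta$ has $\|\theta\|\ge\pi/M$. Summing over the ranges $r\pi/M\le\|\theta\|\le(r+1)\pi/M$ gives $K\sum_{r=1}^MM/r$, which proves (15).

### A.3 Bounds on a line and on a disc

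*On a line.* Let $h=\pm1/\tau$, so $|h|M\le2$. Then $g_j(h)^2\le1+Kh^2v_j$, and

$$|g_j(h+iu)|^2=g_j(h)^2-\mathbb E[e^{h(Y_j+Y_j')}(1-\cos u\Delta_j)]\le\exp\{Kh^2v_j-c\lambda_j(u)\}.$$

Multiplying gives $|G(h+iu)|\le Ke^{-c\Lambda(u)}$. We also have $|\sinh\{(h+iu)/2\}|^2\ge c(h^2+\|u\|^2)$.

Put $z=h+is$ and $y=\tau|z|$, so $y^2=1+\tau^2s^2$. For $s$ in the corresponding arc, (14) gives

$$|e^{\tau^2z^2/2}H_\theta(z)|\le K\omega_\theta e^{-cy^2}\quad(\theta\ne0),\qquad|e^{\tau^2z^2/2}zH_0(z)|\le Ke^{-cy^2}.\tag{16}$$

*On a disc.* Let $c_0\le1/2$ be a small absolute constant. For complex $|z|\le c_0/M$, we have $|g_j(z)-1|\le v_j|z|^2\le1/2$ and $\log g_j(z)=v_jz^2/2+O(Mv_j|z|^3)$. Hence $Q(z)=G(z)e^{-\tau^2z^2/2}$ satisfies

$$|\log Q(z)|\le KM\tau^2|z|^3 .\tag{17}$$

Now let $|z|\le c_0/M^2$. Each nonzero value of $\|\theta\Delta_j\|$ is at least $\pi/M$, so $\mathbb E\|\theta\Delta_j\|\le KM\lambda_j(\theta)$. It follows that

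$$|g_j(z+i\theta)-g_j(z)g_j(i\theta)|=\tfrac12\left|\mathbb E(e^{zY_j}-e^{zY_j'})(e^{i\theta Y_j}-e^{i\theta Y_j'})\right|\le KM^2|z|\lambda_j(\theta).$$

We have $|g_j(i\theta)|\le1-\lambda_j(\theta)/2$ and $|g_j(z)|\ge1/2$. For small enough $c_0$, this gives $|g_j(z+i\theta)/g_j(z)|\le1-\lambda_j(\theta)/4$. Multiply over $j$, and note that $|z|\le\|\theta\|/2$ for $\theta\ne0$. We obtain

$$|H_\theta(z)/Q(z)|\le K\omega_\theta\qquad(\theta\ne0,\ |z|\le c_0/M^2).\tag{18}$$

Define two radii,

$$\delta=\tfrac12c_0(M^2\tau^2)^{-1/3}\le c_0/M^2,\qquad\delta_0=\tfrac12c_0(M\tau^2)^{-1/3}\le c_0/M .$$

For $\theta\ne0$, (17) and (18) show that $H_\theta$ is analytic and bounded by $K\omega_\theta$ on $|z|\le\delta$. By (17), $zH_0(z)$ is analytic and bounded by $K$ on $|z|\le\delta_0$.

### A.4 Inversion

For $\operatorname{Re}\zeta>0$, we have $1/\{2\sinh(\zeta/2)\}=\sum_{r\ge0}e^{-(r+1/2)\zeta}$. For $\operatorname{Re}\zeta<0$, it equals $-\sum_{r\ge0}e^{(r+1/2)\zeta}$. Since $W-\frac12$ is an integer, termwise integration gives

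$$\mathbb P(W>0)-\mathbf 1\{h<0\}=\frac1{2\pi}\int_0^{2\pi}\frac{\mathbb Ee^{(h+iu)W}}{2\sinh\{(h+iu)/2\}}\,du .$$

The integrand has period $2\pi$. With $z=h+is$, the right side is therefore

$$\frac1{2\pi}\sum_{\theta\in\Theta}\int_{\mathcal I_\theta}e^{\mu z+\tau^2z^2/2}H_\theta(z)\,ds.\tag{19}$$

Choose the sign of $h$ so that $|e^{\mu z}|=e^{-|w|}$. Note that $|e^{\tau^2z^2/2}|=e^{1-y^2/2}$.

Let $P_\theta$ be the Laurent series of $H_\theta$, truncated after $z^{3J+1}$. For $\theta\ne0$ and every real $s$,

$$\left|e^{\tau^2z^2/2}\left[H_\theta(z)\mathbf 1\{s\in\mathcal I_\theta\}-P_\theta(z)\right]\right|\le K_J\,\omega_\theta(|z|/\delta)^{3J+2}e^{-cy^2}.$$

If $|z|\le\delta/2$, then $s\in\mathcal I_\theta$, and this is Cauchy's bound for the Taylor remainder. If $|z|>\delta/2$, bound the two terms separately, using (16) and Cauchy's coefficient bounds. For $\theta=0$, the same argument applied to $zH_0(z)$ gives the bound $K_J|z|^{-1}(|z|/\delta_0)^{3J+3}e^{-cy^2}$.

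We have $|z|/\delta\le K\eta^{1/3}y$ and $|z|/\delta_0\le K(M/\tau)^{1/3}y$. In (19), replace each $H_\theta$ by $P_\theta$ and each arc by $\mathbb R$. By (15) and $\eta\le2$, the total error is at most

$$K_Je^{-|w|}\left\{\frac B\tau\eta^{J+2/3}+\left(\frac M\tau\right)^{J+1}\right\}\le K_J\frac B\tau\eta^Je^{-|w|}.$$

The remaining integrals are Gaussian. For $\ell\ge0$, differentiation in $\mu$ gives

$$\frac1{2\pi}\int_{\mathbb R}e^{\mu z+\tau^2z^2/2}z^\ell\,ds=\frac{\varphi^{(\ell)}(w)}{\tau^{\ell+1}}.$$

For $\ell=-1$, the left side has $\mu$-derivative $\varphi(w)/\tau$ and vanishes as $h\mu\to-\infty$. It therefore equals $\Phi(w)-\mathbf 1\{h<0\}$. This proves the expansion.

### A.5 The second-order form

By (15) and (18), we can write $\sum_\theta H_\theta(z)=Q(z)\{1/z+R(z)\}$. Here $R$ is analytic and bounded by $KB$ on $|z|\le c_0/M^2$. Its Taylor coefficients satisfy $R_0=L$ and $|R_l|\le KBM^{2l}$ for $0\le l\le4$. In particular, $|L|\le KB$.

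Through degree five, $Q(z)=1+\sum_{r=3}^5\kappa_rz^r/r!$, where $\kappa_r$ is the $r$th cumulant of $W$. Cauchy's bound and (17) give $|\kappa_r|\le KM^{r-2}\tau^2$. Thus

$$|\kappa_r|\tau^{-r}\le K(M/\tau)^{r-2},\qquad|R_l|\tau^{-l-1}\le K\eta^lB/\tau .$$

Multiply out $Q(z)\{1/z+R(z)\}$ through degree four. Each power $z^\ell$ enters the expansion as $\tau^{-\ell-1}\varphi^{(\ell)}(w)$. Every term other than $1/z$, $L$ and $\kappa z^2/6$ therefore contributes $O(\eta B\tau^{-1}e^{-|w|})$. This proves the last claim of Lemma 1. $\square$
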